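# Two Inputs Suffice: Almost Globally Stabilizing Safety Filters for Linear Systems with a Strongly Convex Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter built from a control barrier function can trap the trajectories of a stable closed loop. We ask whether the nominal controller can be chosen to prevent this. We consider controllable linear systems of any dimension with unconstrained inputs and a filter with constant weight. There is one obstacle, given by a smooth, strongly convex, strictly feasible barrier function with bounded Hessian. With at least two inputs, we construct a high-gain linear nominal controller that makes the origin almost globally asymptotically stable for every sufficiently large slope of the filter. Its poles can be prescribed freely in the left half-plane, provided that one of them is real and is not the real part of a complex pair. If the obstacle is an ellipsoid, only one saddle point and one trajectory converging to it fail to reach the origin. With one input and an ellipsoid, all stabilizing linear controllers produce the same unique undesirable equilibrium, a saddle with a one-dimensional stable manifold. Two single-input examples in dimension three show the limits of these results. An ellipsoid can trap an open set of states under a poorly chosen gain, and a nearly ellipsoidal obstacle can do so under every stabilizing linear gain.

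## I. Introduction

A safety filter lets a designer treat stability and safety separately. A nominal controller is chosen first, and a quadratic program corrects it whenever a control barrier function (CBF) requires it [1]. The correction keeps the state away from the obstacle, but it may also create attractors other than the goal [2]. Some loss is unavoidable. A large sphere around a bounded obstacle cannot be contracted within the safe set, so each such sphere contains an initial state that does not converge (see also [3]). The best possible outcome is therefore a thin exceptional set, ideally a single curve. This paper studies when a *linear* nominal controller achieves it.

*Literature Review.* Our starting point is the work of Chen, Mestres, Dall'Anese and Cortés [4] on planar linear systems with an elliptical obstacle. With one input, they find a single undesirable equilibrium, which is a saddle, and obtain almost global convergence for large slopes of the filter. With two inputs, stable undesirable equilibria can occur, but any two negative poles are realized by a gain that leaves only one saddle [4, Prop. 7]. The sequel [5] treats more general systems and exhibits a limit cycle in dimension three. Its global convergence analysis rests on the Poincaré–Bendixson theorem and is planar. In [6], the nominal gain and the filter are optimized numerically to remove stable undesirable equilibria, without a guarantee of almost global convergence.

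For affine constraints, [7] gives stability conditions and a design in any dimension, and [8] determines the planar regions of attraction. Feasibility of the filter outside an ellipsoid is characterized in [9]. Other approaches to obstacle avoidance include navigation functions, which assume full actuation and a curvature condition [10], and hybrid feedback for linear systems with drift [11]. To our knowledge, it was not known whether a suitable linear nominal controller exists for general linear systems with a bounded convex obstacle.

*Statement of Contributions.* Under Assumptions 1–3 below, we prove three results.

*(i)* With two or more inputs, in any dimension, there is a linear nominal controller for which the filtered system is almost globally asymptotically stable for all large slopes (Theorem 1). It can have any stable spectrum containing a real pole that is not the real part of a complex pair. Neither the barrier function nor the constant weight of the filter has to be changed.

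*(ii)* For ellipsoids, we determine the limit of every trajectory under this design. The exceptional set is one saddle and one trajectory (Theorem 3). Consequently, with two or more inputs, any compact obstacle whose convex hull misses the origin can be handled by enclosing it in a suitable ellipsoid (Corollary 1).

*(iii)* With one input and an ellipsoid, the unique saddle of [4] persists in every dimension and for every stabilizing gain (Theorem 2). Almost global convergence for every such gain fails in dimension three (Proposition 2). Result *(i)* is false for one input (Proposition 3).

The proofs use two classical ideas: time-scale separation by high gain [12], and volume expansion as a route to almost global convergence [13]. The ellipsoidal case also relies on an explicit function that is monotone along motions on a hemisphere (Proposition 1). It takes the place of the planar arguments.

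## II. Preliminaries and Problem Statement

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and $\Phi_t$ for the closed-loop flow. The letters $C$ and $\gamma$ denote positive constants that may change from line to line, while numbered constants are fixed. These constants, and those implicit in $O(\cdot)$, do not depend on the trajectory or on the gains $k$ and $\alpha_0$ introduced below.

### A. Control barrier functions and safety filters

Consider
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,$$
where $n\ge2$ and $B$ has full column rank. Let $E=\{x: Ax\in\operatorname{Im}B\}$ be the subspace of controlled equilibria. A smooth function $h$ defines the safe set $\mathcal C=\{h\ge0\}$ and the obstacle $\mathcal O=\{h\le0\}$. Put $g(x)=B^\top\nabla h(x)$.

**Assumption 1** *(Convex obstacle).* There are $\ell_2\ge\ell_1>0$ with $\ell_1I\preceq\nabla^2h\preceq\ell_2I$ on $\mathbb R^n$, and $\min h<0<h(0)$. □

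**Assumption 2** *(Strict feasibility).* If $h(x)=0$ and $g(x)=0$, then $\nabla h(x)^\top Ax>0$. □

**Assumption 3** *(Controllability).* The pair $(A,B)$ is controllable. □

Assumption 2 says that every boundary point admits an input pointing strictly into $\mathcal C$. It is automatic if $m=n$.

**Remark 1** *(Stabilizability is enough).* Under Assumptions 1 and 2, a stabilizable pair is controllable. Otherwise the uncontrollable modes provide a nonzero quadratic form $V\ge0$ with $B^\top\nabla V=0$, and with $\nabla V^\top Ax<0$ wherever $V>0$. At a maximizer of $V$ on $\mathcal O$, the gradient $\nabla V$ is a positive multiple of $\nabla h$. This contradicts Assumption 2. □

Let $u=-Kx$ be the nominal controller and let $\tilde A=A-BK$. Given a slope $\alpha_0>0$ and a constant weight $G\succ0$, the filter adds the input
$$v(x)=\arg\min_{v}\ v^\top Gv\quad\text{s.t.}\quad\nabla h(x)^\top(\tilde Ax+Bv)+\alpha_0h(x)\ge0 .$$
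Replacing $(B,K)$ by $(BG^{-1/2},G^{1/2}K)$ preserves the assumptions and the closed loop, so we take $G=I$. With $\eta=\nabla h^\top\tilde Ax+\alpha_0h$, the closed loop is
$$\dot x=F(x):=\tilde Ax+\mu Bg,\qquad \mu=\begin{cases}0,&\eta\ge0,\\-\eta/\|g\|^2,&\eta<0.\end{cases}\tag{1}$$
The filter is *active* where $\eta<0$. Along (1),
$$\dot h=\max\{\nabla h^\top\tilde Ax,\ -\alpha_0h\}.\tag{2}$$

**Lemma 1** *(Well-posedness).* Under Assumptions 1 and 2, there is $\alpha_1>0$ such that $\nabla h^\top Ax+\alpha_1h>0$ on $\mathcal C\cap\{g=0\}$. For every $K$ and every $\alpha_0\ge\alpha_1$, the field $F$ is locally Lipschitz near $\mathcal C$, and $\mathcal C$ is forward invariant.

*Proof.* By compactness, $\nabla h^\top Ax>0$ on $\{0\le h\le\tau,\ g=0\}$ for some $\tau>0$. By Assumption 1, for every $\tau>0$,
$$\sup_{h(x)\ge\tau}\ \|\nabla h(x)\|\,\|x\|/h(x)<\infty.\tag{3}$$
This gives $\alpha_1$. Near points of $\mathcal C$ with $g=0$, we then have $\eta>0$ and $F=\tilde Ax$. Elsewhere, formula (1) is locally Lipschitz. Invariance follows from (2). ∎

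### B. Problem Statement

An equilibrium of (1) in $\mathcal C\setminus\{0\}$ is called *undesirable*. We call the origin *almost globally asymptotically stable* (AGAS) if it is locally exponentially stable and attracts all of $\mathcal C$ outside a set of Lebesgue measure zero.

**Problem 1.** Given $(A,B,h)$ and a desired spectrum, find $K$ such that $\tilde A$ has that spectrum and the origin of (1) is AGAS for all large $\alpha_0$. Describe the trajectories that do not converge to the origin. □

A spectrum is a list of $n$ complex numbers closed under conjugation. We call it *admissible* if it lies in the open left half-plane and contains a real number $-\lambda$ that is not the real part of any non-real member. Every list of negative real numbers is admissible.

## III. Almost Global Stabilization with Convex Obstacles

The design adds to a stabilizing gain a rank-one term that sweeps the state quickly past the obstacle in a fixed input direction.

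**Definition 1** *(Design triple).* Let $A_0=A-BK_0$ be Hurwitz. Let $c\in\mathbb R^n$ satisfy $c^\top A_0=-\lambda c^\top$ and $c^\top x>0$ on $\mathcal O$. Let $d\in\mathbb R^m$ be a unit vector and put $b=Bd$. We call $(K_0,c,d)$ a *design triple* if either

- (a) $c^\top b=0$, and no non-real eigenvalue of $A_0$ has real part $-\lambda$; or
- (b) $c^\top b>0$. □

For $k\ge1$, a design triple defines the nominal gain
$$K=K_0+k\,dc^\top,\qquad\tilde A=A_0-k\,bc^\top.\tag{4}$$
The matrices $\tilde A$ and $A_0$ agree on the invariant hyperplane $\ker c^\top$, and $c^\top\tilde A=-(\lambda+kc^\top b)c^\top$. Hence the spectrum does not depend on $k$ in case (a). In case (b), one pole moves to the left.

**Lemma 2** *(Pole placement with a prescribed left eigenvector).* Let Assumption 3 hold and $m\ge2$. For $c$ in a dense subset of $\mathbb R^n$:

1. $c^\top x\ne0$ for some $x\in E$;
2. for every spectrum, stable or not, with a real member $-\lambda$, there is $K_0$ such that $A-BK_0$ has that spectrum and $c^\top(A-BK_0)=-\lambda c^\top$.

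*Proof.* The set
$$\mathcal B=\{(A^\top-\zeta I)\psi:\ \zeta\in\mathbb C,\ \psi\in\mathbb C^n,\ B^\top\psi=0\}$$
is a polynomial image of $\mathbb C^{n-m+1}$. Since $n-m+1<n$, it lies in the zero set of a nonzero polynomial. Thus the real vectors $c\notin\mathcal B$ with $B^\top c\neq0$ are dense. Fix one. Item 1 holds because $E^\perp=A^\top\ker B^\top\subset\mathcal B$.

Choose $K_1$ so that $A_1=A-BK_1$ satisfies $c^\top A_1=-\lambda c^\top$. Let the columns of $R$ be a basis of $\ker(c^\top B)$. Then $(A_1,BR)$ restricts to a pair on $\ker c^\top$.

Suppose that this pair is not controllable. The Hautus test [14] gives $\zeta\in\mathbb C$ and $\psi\notin\mathbb Cc$ with $\psi^\top BR=0$ and $(A_1^\top-\zeta I)\psi\in\mathbb Cc$. Subtracting a multiple of $c$ from $\psi$, we may assume $B^\top\psi=0$. Then $(A^\top-\zeta I)\psi=\beta c$, and $\beta\neq0$ by Assumption 3. This contradicts $c\notin\mathcal B$.

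The pole-shifting theorem [14] now assigns the $n-1$ eigenvalues on $\ker c^\top$ by feedback through $BR$. Such feedback preserves the relation $c^\top A_1=-\lambda c^\top$. ∎

The vectors $c$ with $c^\top x>0$ on $\mathcal O$ form a nonempty open set. If $m\ge2$, there is also a unit vector $d$ with $c^\top Bd=0$. Hence *for $m\ge2$, every admissible spectrum is realized by a design triple of type* (a).

For the next two lemmas, let Assumptions 1 and 2 hold, allow any $m\geq1$, and fix a design triple. Write $\sigma=c^\top x$. Choose $h_1>0$ and constants $\sigma_0,\sigma_1$ such that $0<\sigma_0\le\sigma\le\sigma_1$ on $\{h\le2h_1\}$. Put
$$N=\{0\le h\le2h_1\}.$$
A statement holds *for large gains* if there are $k^*,a^*\geq 1$ such that it holds whenever $k\ge k^*$ and $\alpha_0\ge a^*k$. We always take $a^*\ge\alpha_1$.

The first lemma confines all undesirable asymptotic behavior to $N$.

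**Lemma 3** *(No return).* For large gains, every trajectory in $\mathcal C$ exists for all $t\geq0$. It either converges to the origin or remains in $N$ from some time on.

*Proof.* By (3) and $\|\tilde A\|\le Ck$, the filter is inactive on $\{h\ge h_1\}$ if $a^*$ is large. In particular, $F$ has linear growth on $\mathcal C$, so solutions exist for all $t\ge0$.

Consider a solution of $\dot x=\tilde Ax$ on $[0,T]$ with both endpoints in $\{h\le h_1\}$. We claim that it stays in $\{h\le2h_1\}$. It satisfies $\sigma(t)=e^{-(\lambda+kc^\top b)t}\sigma(0)$ and
$$x(t)=e^{A_0t}x(0)-k\int_0^te^{A_0(t-\tau)}b\,\sigma(\tau)\,d\tau.\tag{5}$$
In case (b), the bounds on $\sigma$ at the endpoints give $T\le C/k$.

In case (a), they give $T\le T_0:=\lambda^{-1}\log(\sigma_1/\sigma_0)$. The integral in (5) equals
$$\sigma(0)e^{-\lambda t}S(t)b,\qquad S(t)=\int_0^te^{(A_0+\lambda I)\tau}d\tau .$$
The eigenvalues of $S(t)$ are $\int_0^te^{\zeta\tau}d\tau$, where $\zeta$ is an eigenvalue of $A_0+\lambda I$. For $t>0$, they can vanish only if $\zeta$ is nonzero and purely imaginary, which (a) excludes. Since $S(t)/t\to I$ as $t\to0$, we get $\|S(t)b\|\ge\gamma t$ on $[0,T_0]$. Both endpoints are bounded, so (5) again gives $T\le C/k$.

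In both cases, (5) now reads
$$x(t)=x(0)-\Big(k\int_0^t\sigma\,d\tau\Big)b+O(1/k),$$
and the term in parentheses increases with $t$. Thus $x(t)$ is within $O(1/k)$ of the segment joining $x(0)$ to $x(T)$. This segment lies in the convex set $\{h\le h_1\}$, which proves the claim for large $k$.

If a trajectory of (1) eventually stays in $\{h>h_1\}$, it follows the Hurwitz system and converges to the origin. Otherwise it visits $\{h\le h_1\}$ at arbitrarily large times. The claim applies to each excursion between visits, so the trajectory remains in $N$ after its first visit. ∎

Next we locate the trajectories that remain in $N$. The delicate region is near $\{g=0\}$, where the input has no effect on $\dot h$.

**Lemma 4** *(Trapped trajectories).* There is $\varepsilon>0$, independent of the gains, with the following property for large gains. Every trajectory that stays in $N$ for all $t\ge0$ satisfies $d^\top g\ge\varepsilon$ for all $t\geq 0$, and $h$ decreases to $0$ along it. Moreover, the filter is active on
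$$U=\{x\in N:\ d^\top g\ge\varepsilon,\ \alpha_0h\le1/2\}.$$

*Proof.* Put $q=\nabla h^\top A_0x+\alpha_0h$. Then
$$\dot x=A_0x+B(\mu g-k\sigma d),\qquad\eta=q-k\sigma\,d^\top g .$$
By Lemma 1 and compactness, there are $\gamma_0,\delta_0>0$ such that $q\ge\gamma_0$ on $N\cap\{\|g\|\le\delta_0\}$ for all $\alpha_0\ge\alpha_1$. Hence $q\ge-C\|g\|$ on $N$.

Where $g\ne0$, let $\hat g=g/\|g\|$ and let $\theta$ be the angle between $g$ and $d$. When $\mu>0$,
$$\mu\|g\|=k\sigma\cos\theta-q/\|g\|\le k\sigma\cos\theta+C.\tag{6}$$

*Step 1: $g$ stays away from zero.* Define $w(x)\in\mathbb R^m$ by requiring that $x-Bw(x)$ minimize $h$ on $x+\operatorname{Im}B$. The implicit function theorem shows that $w$ is smooth. Since $w(x+Bu)=w(x)+u$, we have $Dw\,B=I$.

Let $H=B^\top\nabla^2h\,B$, which is uniformly positive definite and bounded. Since $g(x-Bw)=0$, we have $g=\bar Hw$, where $\bar H$ is an average of $H$ along a segment. Therefore
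$$\hat g^\top w\ge\gamma_1\|g\|,\qquad\|w\|\le C\|g\|$$
for some $\gamma_1>0$.

The function $\rho=d^\top w$ satisfies $\dot\rho\le C_1-k\sigma+\mu\,d^\top g$ on $N$. If $\mu\,d^\top g\le0$, then $\dot\rho\le-1$ for large $k$. Otherwise $\mu>0$ and $\theta<\pi/2$, and (6) gives
$$\dot\rho\le C_1-k\sigma\sin^2\theta-\frac{q\cos\theta}{\|g\|}\le C-k\sigma_0\sin^2\theta.\tag{7}$$
Fix $\delta\in(0,\delta_0]$ with $\gamma_0/(2\delta)\ge C_1+1$. Since $\rho\ge\hat g^\top w-\theta\|w\|$, we can also fix $\theta_0\in(0,\pi/3]$ such that $\theta\le\theta_0$ implies $\rho\ge\gamma_1\|g\|/2$. There are three cases.

- If $\theta\ge\theta_0$, the second bound in (7) gives $\dot\rho\le-1$ for large $k$.
- If $\theta<\theta_0$ and $\|g\|\le\delta$, the first bound gives $\dot\rho\le C_1-\gamma_0/(2\delta)\le-1$.
- If $\theta<\theta_0$ and $\|g\|>\delta$, then $\rho>\rho_0:=\gamma_1\delta/2$.

Thus $\dot\rho\le-1$ throughout $N\cap\{\rho\le\rho_0\}$. Since $\rho$ is bounded on $N$, a trapped trajectory never enters this set. It therefore satisfies $\|g\|\ge\varepsilon_1$ for a fixed $\varepsilon_1>0$.

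*Step 2: $d^\top g$ stays positive.* Suppose that $d^\top g\le\varepsilon$ at some point of the trajectory. By (6), $\mu\|g\|\le k\sigma_1\varepsilon/\varepsilon_1+C$ there. Hence
$$\frac{d}{dt}(d^\top g)=O(1)+d^\top H(\mu g-k\sigma d)\le C+Ck\varepsilon-\gamma k .$$
Fix $\varepsilon$ so small that the right side is at most $-1$ for large $k$. Then $d^\top g$ would decrease without bound, which is impossible in $N$.

*Step 3: $h$ tends to zero.* On $N\cap\{d^\top g\ge\varepsilon\}$ we have $\nabla h^\top\tilde Ax\le C-k\sigma_0\varepsilon\le-1$. By (2), $\dot h\le-\min\{1,\alpha_0h\}$ there. The same bound gives $\eta\le-1/2$ on $U$. ∎

Put $\Pi=I-\hat g\hat g^\top$, so that $\|\Pi d\|=\sin\theta$. Near $U$, the closed loop is the smooth field
$$F=F_0+kF_1-\alpha_0h\,\frac{Bg}{\|g\|^2},\tag{8}$$
where
$$F_0=A_0x-(\nabla h^\top A_0x)\frac{Bg}{\|g\|^2},\qquad F_1=-\sigma B\Pi d .$$
The fields $F_0$ and $F_1$ do not depend on the gains and are tangent to the level sets of $h$. We can now solve the design part of Problem 1.

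**Theorem 1** *(Two inputs suffice).* Let Assumptions 1–3 hold and $m\ge2$. For every design triple and for large gains, the origin of (1) with the gain (4) is AGAS. In particular, for every admissible spectrum there are $K$ and $\alpha^*>0$ such that $A-BK$ has that spectrum and the origin is AGAS for all $\alpha_0\ge\alpha^*$.

*Proof.* The filter is inactive near the origin, which gives local exponential stability. Let $Z$ be the compact set of points whose forward trajectories stay in $U$. By Lemmas 3 and 4, every initial state that does not converge to the origin lies in $\bigcup_{j\in\mathbb N}\Phi_j^{-1}(Z)$. The backward flow is locally Lipschitz where it is defined, so it suffices to show that $Z$ has measure zero.

For a field of the form $B\psi(x)$, the divergence is $\operatorname{tr}(D\psi\,B)$. Since $D\hat g\,B=\Pi H/\|g\|$,
$$\operatorname{div}F_1=\frac{\sigma}{\|g\|}\Big(\cos\theta\,\operatorname{tr}(\Pi H)+d^\top\Pi H\hat g\Big)-c^\top B\Pi d .$$
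The projection $\Pi$ has rank $m-1\ge1$, so $\operatorname{tr}(\Pi H)\ge\gamma$. On $U$ we also have $\varepsilon\le\|g\|\le C$ and $\cos\theta\ge\gamma$. Thus $\operatorname{div}F_1\ge\gamma-C\sin\theta$. By Young's inequality, with new constants,
$$\operatorname{div}F_1\ge\gamma-C\sin^2\theta .$$
The last term of (8) has divergence $-\alpha_0+O(\alpha_0h)=-\alpha_0+O(1)$ on $U$. Using (7) to bound $k\sin^2\theta$, we obtain
$$\operatorname{div}F\ge-\alpha_0+\gamma k-C+C_2\dot\rho\ \ge\ 1-\alpha_0+C_2\dot\rho$$
on $U$ for large $k$. Since $\rho$ is bounded, Liouville's formula gives $\det D\Phi_t\ge\gamma e^{(1-\alpha_0)t}$ on $Z$.

On the other hand, $\dot h=-\alpha_0h$ on $U$. Hence $\Phi_t(Z)$ lies in the shell $\{0\le h\le e^{-\alpha_0t}\}$. This shell has volume at most $Ce^{-\alpha_0t}$, because $\nabla h\neq0$ on the compact set $\{0\le h\le1\}$. As $\Phi_t$ is injective, $\operatorname{vol}(Z)\le Ce^{-t}$ for all $t\geq 0$. Therefore $\operatorname{vol}(Z)=0$.

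The last assertion follows by taking a triple of type (a). ∎

## IV. LTI Systems with Ellipsoidal Obstacles

Let $h(x)=(x-x_c)^\top P(x-x_c)-1$ with $P\succ0$. After a linear change of state coordinates, $P=I$ and $\operatorname{Im}B=\{0\}\times\mathbb R^m$. Write $x-x_c=(z,z')$ with $z\in\mathbb R^{n-m}$ and $z'\in\mathbb R^m$. Then $g$ is an invertible linear function of $z'$. Whatever the input,
$$\dot z=Lz+e+Mz'\tag{9}$$
for constant $L$, $e$ and $M$.

Assumption 2 states that $z^\top(Lz+e)>0$ for $\|z\|=1$. Applying this to $\pm z$ gives $z^\top Lz>|e^\top z|$ for unit vectors $z$. Hence
$$L+L^\top\succ0,\qquad z^\top(Lz+e)>0\quad\text{for }\|z\|\ge1.\tag{10}$$
In particular, Lemma 1 holds with every $\alpha_1>0$, in agreement with [9].

If the state moves on $\partial\mathcal C$ and $z'$ keeps a fixed direction, then (9) is a closed equation for $z$. The next result describes that equation globally.

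**Proposition 1** *(Motion on a hemisphere).* Assume (10), and let $a$ be any vector. On the open unit ball, consider
$$\dot z=Lz+e+as,\qquad s=\sqrt{1-\|z\|^2}.\tag{11}$$
This system has exactly one equilibrium $z_*$, and all eigenvalues of its Jacobian $J$ at $z_*$ have positive real part. There is a smooth function $W$ with $W(z_*)=0$, $W\ge\|z-z_*\|^2/4$, and $\dot W>0$ for $z\ne z_*$. Consequently, no other forward trajectory stays in a compact subset of the ball.

*Proof.* Let $z_0=-L^{-1}e$. By (10), $\|z_0\|<1$. The line $\{(z,s):Lz+e+as=0\}$ is parametrized by $s$ and passes through the interior point $y_0=(z_0,0)$ of the unit ball. It therefore crosses the unit sphere transversally, once with $s>0$ and once with $s<0$. Let $y_*=(z_*,s_*)$ be the crossing with $s_*>0$. Then $z_*$ is the only equilibrium.

For $y=(z,s)$ on the upper hemisphere, put $\kappa=s/s_*$ and define $\xi$ by
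$$(\xi,0)=y-(1-\kappa)y_0-\kappa y_*.\tag{12}$$
Then $\dot z=L\xi$. Define
$$W=\frac{1-y^\top y_*}{\Delta}=\frac{\|y-y_*\|^2}{2\Delta},\qquad\Delta=1-z^\top z_0\in(0,2).$$
Using $\dot s=-z^\top\dot z/s$, we compute
$$\kappa\Delta\dot W=(z-\kappa z_*+\kappa Wz_0)^\top L\xi=\big(\xi+(1-\kappa+\kappa W)z_0\big)^\top L\xi .$$
The inner product of (12) with $y$ gives $z^\top\xi=(1-\kappa+\kappa W)\Delta$. For $\xi\neq0$, it follows that
$$\kappa\Delta^2\dot W=(\xi^\top L\xi)(1-z^\top\tilde z),$$
where
$$\tilde z=z_0-\omega\xi,\qquad\omega=\frac{z_0^\top L\xi}{\xi^\top L\xi}.$$
By the choice of $\omega$,
$$\tilde z^\top(L\tilde z+e)=-\omega(z_0-\omega\xi)^\top L\xi=0 .$$
So (10) forces $\|\tilde z\|<1$, and
$$\kappa\Delta^2\dot W\ge(1-\|z\|)\,\xi^\top L\xi.\tag{13}$$
This is positive for $z\ne z_*$. Along a nonconstant trajectory confined to a compact set, $W$ would stay above its positive initial value. Then $\dot W$ would have a positive lower bound, which is impossible.

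Finally, the Hessian $Q$ of $W$ at $z_*$ is positive definite. The map $z\mapsto\xi$ projects the hemisphere along a line transversal to it at $y_*$, so it is a local diffeomorphism at $z_*$. Thus (13) gives $\dot W\ge\gamma\|z-z_*\|^2$ near $z_*$. Comparing second-order terms yields $QJ+J^\top Q\succ0$, which proves the claim about the eigenvalues. ∎

### A. Single-Input Systems

With one input, $z'$ is a scalar. Hence (11), with $a=\pm M$, governs every motion on either open hemisphere of $\partial\mathcal C$.

**Theorem 2** *(The undesirable equilibrium is a saddle in every dimension).* Let Assumptions 1–3 hold, with $m=1$ and $\mathcal O$ an ellipsoid. Let $A-BK$ be Hurwitz and $\alpha_0>0$. Then:

1. system (1) has exactly one undesirable equilibrium $p$, which does not depend on $K$ or $\alpha_0$;
2. the Jacobian at $p$ has the eigenvalue $-\alpha_0$ and $n-1$ eigenvalues with positive real part;
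3. every trajectory with $h(x(t))\to0$ converges to $p$.

*Proof.* At an undesirable equilibrium the filter is active, so $h=0$ by (2). The point also belongs to the line $E=\tilde A^{-1}\operatorname{Im}B$. This is the line $\dot z=0$ from the proof of Proposition 1. It meets $\partial\mathcal C$ at two points $p_\pm$, at which $g$ has opposite signs.

Since $0\notin\mathcal O$, both points lie on the same ray from the origin. Hence $\tilde Ap_\pm=\varphi_\pm B$, where $\varphi_\pm$ are nonzero and have the same sign. Exactly one of the numbers $\eta(p_\pm)=\varphi_\pm g(p_\pm)$ is negative. By (1), the corresponding point $p$ is an equilibrium and the other point is not.

For another stabilizing gain $K'$, put $\tilde A'=A-BK'$. Then
$$\tilde A'p_\pm=\varphi_\pm\big(1-(K'-K)\tilde A^{-1}B\big)B=\varphi_\pm\frac{\det\tilde A'}{\det\tilde A}\,B .$$
The ratio of determinants is positive, which proves item 1.

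In the coordinates $(z,h)$ near $p$, we have $\dot h=-\alpha_0h$, and the dynamics on $\{h=0\}$ are (11). Item 2 follows from Proposition 1.

If $h(x(t))\to0$, the $\omega$-limit set is a nonempty, compact, connected and invariant subset of $\partial\mathcal C$. It avoids $\{g=0\}$, where $\dot h>0$, so it lies in one open hemisphere. By Proposition 1, it is $\{p_+\}$ or $\{p_-\}$. Being invariant, it is $\{p\}$. ∎

### B. Global Behavior Under the Design

**Theorem 3** *(A single exceptional curve).* Let Assumptions 1–3 hold, with $\mathcal O$ an ellipsoid and $m\ge1$. Let $K$ be given by (4) for a design triple. For large gains, system (1) has exactly one undesirable equilibrium $p$. Its Jacobian has the eigenvalue $-\alpha_0$ and $n-1$ eigenvalues with positive real part. Its stable set $W_s(p)$ in $\mathcal C$ consists of $p$ and one other trajectory. Every trajectory starting in $\mathcal C\setminus W_s(p)$ converges to the origin.

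*Proof.* It suffices to find an equilibrium $p\in\partial\mathcal C$, with the stated spectrum, that attracts every trajectory not converging to the origin. Indeed, the unstable subspace of $p$ is then the tangent space of $\partial\mathcal C$. The stable manifold is a curve transversal to $\partial\mathcal C$, and exactly one of its branches lies in $\mathcal C$.

For $m=1$, combine Lemmas 3 and 4 with Theorem 2.

Let $m\ge2$. If $m=n$, omit $z$ in what follows. Let $\Lambda$ be the set of points whose forward trajectories stay in
$$\Sigma=\partial\mathcal C\cap\{d^\top g\ge\varepsilon\}.$$
By Lemmas 3 and 4, $\Lambda$ contains the $\omega$-limit set of every trajectory that does not converge to the origin. We show that $\Lambda$ is a single point.

*Step 1: coordinates.* Put $\nu=(I-dd^\top)\hat g\in d^\perp$, so that $\|\nu\|=\sin\theta$. The pair $(z,\nu)$ is a chart on $\partial\mathcal C\cap\{d^\top g>0\}$, with values in a product of open unit balls. In this chart, the field $F_0+kF_1$ reads
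$$\dot z=X(z,\nu),\qquad\dot\nu=kY(z,\nu)+Y_0(z,\nu),\tag{14}$$
where $X,Y,Y_0$ are smooth and independent of the gains. When $\nu=0$, the direction of $z'$ is fixed, so $X(z,0)$ has the form (11). Let $z_*,J,W,Q$ be as in Proposition 1 and its proof. Moreover,
$$Y=-\frac{\sigma}{\|g\|}(I-dd^\top)\Pi H\Pi d,\qquad\Pi d=-\nu+O(\|\nu\|^2).$$
Hence $Y(z,0)=0$, and $\partial_\nu Y(z,0)$ is symmetric and positive definite on $d^\perp$.

*Step 2: localization.* On $\Sigma$,
$$\frac{d}{dt}\cos\theta=\frac{(\Pi d)^\top\dot g}{\|g\|}\le C\sin\theta-\gamma k\sin^2\theta .$$
If $\sin\theta$ ever exceeds $2C/(\gamma k)$, then $\cos\theta$ decreases at a rate bounded away from zero until the trajectory leaves $\Sigma$. Thus $\|\nu\|\le C_3/k$ on $\Lambda$.

Fix $r\in(0,1-\|z_*\|)$ such that $Q\,\partial_zX(z,0)$ has positive definite symmetric part for $\|z-z_*\|\le r$. On $\Lambda$, the variable $z$ lies in a fixed compact subset of the open ball, and $\dot z=X(z,0)+O(1/k)$. For large $k$, Proposition 1 gives $\dot W\ge\gamma$ on $\Lambda\cap\{W\ge r^2/4\}$. Since $\Lambda$ is forward invariant and $W$ is bounded on it, this intersection is empty. Therefore $\Lambda$ lies in the convex set
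$$\mathcal R_k=\{\|z-z_*\|\le r,\ \|\nu\|\le C_3/k\}.$$

*Step 3: uniqueness.* Since $\partial_zY(z,0)=0$, the Jacobian of (14) on $\mathcal R_k$ is
$$\mathcal J=\begin{bmatrix}\partial_zX(z,0)+O(1/k)&O(1)\\O(1)&k\,\partial_\nu Y(z,0)+O(1)\end{bmatrix}.$$
Let $\hat Q=\operatorname{diag}(Q,I)$. A Schur complement shows that $\hat Q\mathcal J+\mathcal J^\top\hat Q\succeq\gamma I$ for large $k$. Hence the $\hat Q$-distance between two distinct solutions in $\mathcal R_k$ grows exponentially. As $\mathcal R_k$ is bounded, $\Lambda$ has at most one point.

*Step 4: existence.* The Jacobian of $(X,Y)$ at $(z_*,0)$ is block triangular and invertible. By the implicit function theorem, the equations $X=0$ and $Y+Y_0/k=0$ have a solution $p$ that tends to $(z_*,0)$ as $k\to\infty$. For large $k$, the filter is active at $p$, because $d^\top g(p)$ has a positive limit. Thus $p$ is an equilibrium of (1), and $\Lambda=\{p\}$.

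By Step 3, the $n-1$ tangential eigenvalues at $p$ have positive real part. The remaining one is $-\alpha_0$, by (2). ∎

For $m\ge2$, Theorem 3 applies with every admissible spectrum. For $m=1$, it applies under the following condition.

**Remark 2** *(Minimum-phase separation).* Let $m=1$. Suppose that $c^\top x>0$ on $\mathcal O$, that $c^\top B\ne0$, and that the polynomial $c^\top\operatorname{adj}(\zeta I-A)B$ is Hurwitz. For $\lambda>0$, take
$$K_0=\frac{c^\top(A+\lambda I)}{c^\top B},\qquad d=\operatorname{sign}(c^\top B).$$
The eigenvalues of $A_0$ are $-\lambda$ and the roots of that polynomial. Thus $(K_0,c,d)$ is a design triple of type (b). □

If the barrier function may also be chosen, then neither convexity nor feasibility has to be assumed for the obstacle itself.

**Corollary 1** *(General compact obstacles).* Let $(A,B)$ be controllable with $m\ge2$. Let $\mathcal X$ be a compact set whose convex hull does not contain the origin. Then $\mathcal X$ lies in the interior of an ellipsoid satisfying Assumptions 1 and 2. Consequently, for every admissible spectrum, some linear nominal controller with that spectrum gives the conclusion of Theorem 3 outside this ellipsoid, for all large $\alpha_0$.

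*Proof.* Take $c$ as in Lemma 2, with $c^\top x>0$ on $\mathcal X$. By item 1 of that lemma, there are $x_c\in E$ and $0<r<c^\top x_c$ such that $|c^\top(x-x_c)|<r$ on $\mathcal X$. By item 2, some $A_+=A-BK_+$ has distinct positive eigenvalues, with left eigenvectors $c,c_2,\dots,c_n$. With $y=x-x_c$, put
$$h(x)=\frac{(c^\top y)^2}{r^2}+\tau\sum_{i=2}^n(c_i^\top y)^2-1 .$$
Then $h(0)>0$, and $h<0$ on $\mathcal X$ for small $\tau>0$. If $h=0$ and $g=0$, then $\nabla h^\top Ax=\nabla h^\top A_+y>0$. ∎

The ellipsoid obtained in this way may be much larger than $\mathcal X$.

## V. Examples

We first revisit [4, Fig. 1(d)]. There $\dot x=u\in\mathbb R^2$, the obstacle is the unit disc centered at $x_c=(2,0)$, and the nominal matrix is $A_0=\operatorname{diag}(-1,-5)$. The filter creates two saddles and an asymptotically stable equilibrium at $(3,0)$. The vectors $c=(1,0)$ and $d=(0,1)$ give a triple of type (a), with
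$$\tilde A=\begin{bmatrix}-1&0\\-k&-5\end{bmatrix}.$$
The poles are unchanged. By Theorem 3, for large gains only one saddle remains, and all trajectories off its stable manifold converge to the origin.

The other two examples concern the triple integrator
$$\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=u .$$
Put $\bar x=x_1-2$ and $w=x_3+\bar x$. To check Assumption 2, we may compute $\dot h$ with any input. We use $u=-x_2$, for which
$$\dot w=0,\qquad\dot{\bar x}=x_2,\qquad\dot x_2=w-\bar x.\tag{15}$$

The next result shows that, in dimension three, the unique saddle of Theorem 2 does not imply almost global convergence.

**Proposition 2** *(A unique saddle is not enough).* For the triple integrator, take the stabilizing gain $K=[1\ \ 2\ \ 1]$ and
$$h=w^2+\epsilon(\bar x^2+x_2^2)-\epsilon^2x_2(w+\epsilon\bar x/4)-1 .$$
For small $\epsilon>0$, the obstacle is an ellipsoid and Assumptions 1–3 hold. For all large $\alpha_0$, a nonempty open set of trajectories is bounded and does not converge to the origin.

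*Proof.* Assumptions 1 and 3 are immediate. If $g=0$, then $w=\epsilon^2x_2/2$, and (15) gives
$$\dot h=\epsilon^3(3x_2^2+\bar x^2)/4+O\big(\epsilon^4(x_2^2+\bar x^2)\big).$$
This proves Assumption 2.

Put $\sigma=x_1+x_3=w+2$ and $V=\sigma^2+x_1^2+x_2^2$. With $v$ the correction added by the filter,
$$\dot x_1=x_2,\quad\dot x_2=\sigma-x_1,\quad\dot\sigma=-\sigma-x_2+v,\quad\dot V=-2\sigma^2+2\sigma v .$$
We choose $R$ large, then $\epsilon$ small, then $\alpha_0$ large. The constants below are independent of all three.

On $\{V\le4R^2\}$, the function $h$ is $C^1$-close to $w^2-1$. Hence a safe trajectory starting with $w>0$ keeps $w\ge1/2$, $g>0$ and $v\ge0$ while it stays in this set. For large $\alpha_0$, we also have $v=0$ wherever $\sigma\ge4$ in this set.

Let $V(0)\le R^2$ and $w(0)>0$. While $t\le3\pi$ and $V\le4R^2$, integrating the equation for $\sigma$ gives $\int_0^tv\le CR$. Therefore
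$$V(t)\le V(0)-2\int_0^t\sigma^2+CR.\tag{16}$$
For large $R$, it follows that $V<4R^2$ on all of $[0,3\pi]$.

Let $I$ be the $L^2$ norm of $\sigma$ on $[0,3\pi]$. We have $x_2(t)=r\sin(t-t_0)+O(I)$ for some $t_0$, where $r^2=x_1(0)^2+x_2(0)^2$ and $r\ge 0$. Multiply the inequality $\dot\sigma+\sigma+x_2\ge0$ by $-\sin(t-t_0)$ on a half-period where this factor is nonnegative, and integrate by parts. This gives $r\le CI$. Doing the same with the factor $1-t$ on $[0,1]$ gives $0\le\sigma(0)\le CI$. Thus $V(0)\le CI^2$.

By (16), for some $\gamma\in(0,1)$ and large $R$,
$$V(3\pi)\le(1-\gamma)V(0)+CR\le R^2 .$$
By induction, the trajectory is bounded and has $w\ge1/2$ for all time. At the origin, $w=-2$. ∎

By Theorem 2, almost all of these trajectories converge neither to an equilibrium nor to the boundary of the obstacle.

The last example shows that Theorem 1 needs two inputs, and that Theorem 2 does not extend to all convex obstacles.

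**Proposition 3** *(One input does not suffice).* For the triple integrator, let
$$h=w^2+\bar x^2+x_2^2-2+\epsilon\,\chi(x)\,x_2\,(2w^2-w-\bar x/4).$$
Here $\chi$ is smooth, compactly supported, and equal to $1$ on $\{w^2+\bar x^2+x_2^2\le3\}$. For small $\epsilon>0$, Assumptions 1–3 hold. The point $p=(3,0,0)$ is an asymptotically stable undesirable equilibrium for every stabilizing gain $K$ and every $\alpha_0>0$.

*Proof.* The perturbation is small in $C^2$, so Assumption 1 holds. On $\partial\mathcal C$, the equation $g=0$ gives $w=\epsilon x_2/2+O(\epsilon^2)$ and $\bar x^2+x_2^2=2+O(\epsilon)$. By (15),
$$\dot h=\epsilon(3x_2^2+\bar x^2)/4+O(\epsilon^2)>0$$
there, so Assumption 2 holds.

We have $h(p)=0$ and $\nabla h(p)=(4,\,3\epsilon/4,\,2)$. A stabilizing gain $K=[k_1\ \ k_2\ \ k_3]$ has $k_1>0$. Hence $\tilde Ap=-3k_1B$ and $\eta(p)=-6k_1<0$, so $p$ is an equilibrium of (1).

In the coordinates $(x_1,x_2,h)$, the Jacobian at $p$ is block triangular. Its characteristic polynomial is
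$$(\zeta+\alpha_0)\Big(\zeta^2+\frac{3\epsilon}{8}\zeta+2\Big),$$
which is Hurwitz. ∎

**Remark 3** *(Cases not covered).* The design uses large gains and gives no guarantee under input bounds. We make no claim about non-admissible spectra. For one input and an ellipsoid, we do not know whether a suitable linear controller always exists when the condition of Remark 2 fails. □
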